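\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large {\bf Limits of accuracy in the central limit theorem\\[1mm] related to MDR-method}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip1cm

The MDR-method ranks collections of discrete factors by a $K$-fold
cross-validation estimate of the error made in predicting a binary
response. A.~Bulinski proved that this estimate, with the penalty
function estimated within each fold, is asymptotically normal as the
sample size $N$ grows. The limit law does not depend on $K$. We ask
how far this theorem can be refined, and find that the answer does
depend on $K$. For each fixed $K\geq 2$ and each law with positive
limit variance (under a mild condition on the regularization if
there are ties), no Edgeworth expansion and no other uniformly smooth
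approximation has error $o(N^{-(2K+5)/6})$. For $K=2,3,4,5$ this
exponent is exact: for almost every law the error of the Edgeworth
expansion is $N^{-(2K+5)/6+o(1)}$ along a set of $N$ of density one.
For larger $K$ we do not find the exact exponent, but show that for
almost every law it tends to infinity with $K$.

\vskip1cm
\section{Introduction}

In genetic association studies one observes a binary response $Y$,
such as the presence of a disease, together with many factors, each
taking a few values. The {\it multifactor dimensionality reduction}
(MDR) method of Ritchie et al.\ \cite{Ritch} builds a predictor of $Y$
from a given collection of factors and scores the collection by
cross-validation. Following Velez et al.\ \cite{VWM}, the errors in the
two classes are usually weighted by the inverse class frequencies.
Bulinski gave a criterion for strong consistency of such scores
\cite{B12} and proved a central limit theorem (CLT) for their
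regularized versions \cite{B13}; see \cite{BR} for a nonbinary
response. General CLTs for cross-validation can be found in
\cite{AZ}, \cite{BBJM} and \cite{Fava}. The last paper also gives
conditions for the rate $N^{-1/2}$ in the Wasserstein metric.

The usual way to improve a CLT is an Edgeworth expansion. For smooth
functions of sample means, expansions of every order are valid under
the Cram\'er condition \cite{BG}, which can be relaxed to a partial
one, see \cite{WHB} and the references there. The data of the
MDR-method take finitely many values, so these conditions fail. Three
works on discrete data are closest to ours. Dolgopyat and Fernando
\cite{DF} showed that, for sums of i.i.d.\ variables with $s+1$ atoms,
the error of the Edgeworth expansion is typically of order $N^{-s/2}$.
Decrouez and Hall \cite{DH} showed that a sum of lattice means with
suitably different non-random sample sizes is smoother than a single
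mean. G\"otze and van Zwet \cite{GZ} obtained an expansion with
oscillating terms for a self-normalized lattice sum. As in \cite{DF},
we look for the resonant frequencies of the characteristic function
and average over the law. The estimate of \cite{B13}, however, is a sum
of $2K$ ratios with random denominators, and it is covered by none of
these results.

Our aim is to find how accurately the distribution function of this
estimate can be approximated. Put
$$
\gamma_K:=(2K+5)/6 .
$$
Theorem 2 says that no uniformly smooth approximation has error
$o(N^{-\gamma_K})$. It holds for every $K\geq 2$ and every law with
positive limit variance, under condition \eqref{R} below on the
regularization. Theorem 3 says that for $K=2,3,4,5$, almost every law
and a set of $N$ of density one, the Edgeworth expansion attains the
exponents
$$
\gamma_2=3/2,\qquad \gamma_3=11/6,\qquad \gamma_4=13/6,\qquad \gamma_5=5/2 .
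$$
The linear part of the estimate is a sum of variables with four
atoms, for which the exponent cannot exceed $3/2$. So for $K=3,4,5$
the estimate typically admits a more accurate expansion than its own
linear part. Theorem 4 shows that for almost every law the attainable
exponent tends to infinity with $K$. Theorem 5 shows that the barrier
$\gamma_K$ is due to the equal sizes of the folds: if both class error
rates lie in $(0,1)$, most partitions into unequal folds of comparable
sizes pass it when $K\geq 6$.

The exponent has a simple origin. An approximation of two parameters
of the law by fractions with denominator $q$, to within $N^{-1/2}$,
produces an oscillation of frequency $q\sqrt N$ in the distribution
function. Each fold damps the oscillation by a factor of order $1/q$,
which leaves the amplitude $q^{-K-1}N^{-1/2}$. The first such $q$ is
typically about $N^{1/3}$. For the upper bounds one has to show that
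higher frequencies contribute no more, and this is a problem on
divisors of integers in short intervals.

\section{Auxiliary results}

Let $X=(X_1,\ldots,X_d)$ take values in $\mathbb{X}$, the $d$-th
power of a finite set with at least two elements. Let $Y\in\{-1,1\}$
and $p:={\sf P}(Y=1)\in(0,1)$. Fix a nonempty
$\alpha\subset\{1,\ldots,d\}$ and write $X_\alpha$ for the
corresponding subvector. Set $f(x)=1$ if
${\sf P}(X_\alpha=x_\alpha)>0$ and
${\sf P}(Y=1|X_\alpha=x_\alpha)>p$, and $f(x)=-1$ otherwise. The class
error rates are
$$
a:={\sf P}(f(X)=-1|Y=1),\qquad b:={\sf P}(f(X)=1|Y=-1).
$$
For the penalty function $\psi(y)=1/{\sf P}(Y=y)$ the prediction
error equals $Err(f):={\sf E}|Y-f(X)|\psi(Y)=2(a+b)$.

Let $(X^i,Y^i)$, $i=1,\ldots,N$, be independent copies of $(X,Y)$. Fix
$K\geq 2$ and split $\{1,\ldots,N\}$ into folds $S_1,\ldots,S_K$ of
sizes $m_1,\ldots,m_K$. In Theorems 1--4 we use the partition of
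\cite{B13}, in which $m_k=[N/K]$ for $k<K$. Let $\widehat{\sf P}_k$ be
the empirical measure of the observations outside $S_k$, and put
$\widehat f_k(x)=1$ if
$$
\widehat{\sf P}_k(Y=1|X_\alpha=x_\alpha)>\widehat{\sf P}_k(Y=1)+\varepsilon_N
$$
and $\widehat f_k(x)=-1$ otherwise. With $0/0:=0$, the regularized
estimate of \cite{B13} is
$$
\widehat{E}rr_K=\frac2K\sum_{k=1}^K\sum_{y\in\{-1,1\}}
\frac{\sharp\{i\in S_k: Y^i=y,\ \widehat f_k(X^i)\neq y\}}{\sharp\{i\in S_k: Y^i=y\}} .
$$
Denote by $F_N$ the distribution function of
$\sqrt N(\widehat{E}rr_K-Err(f))$.

\begin{theorem}[\cite{B13}]
If $\varepsilon_N\to0$ and $N^{1/2}\varepsilon_N\to\infty$, then $F_N$
converges weakly to the centered normal law with variance
$\sigma^2=4a(1-a)/p+4b(1-b)/(1-p)$.
\end{theorem}

A {\it tie} is a value $u$ with ${\sf P}(X_\alpha=u)>0$ and
${\sf P}(Y=1|X_\alpha=u)=p$. From now on we assume that
\begin{equation}\label{R}
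0\leq\varepsilon_N\to0,\quad\mbox{and}\quad N\varepsilon_N^2/\log N\to\infty\ \mbox{ if there is a tie.}
\end{equation}
Call a quantity {\it negligible} if it is $O(N^{-s})$ for every $s$.
Let ${\sf P}(X_\alpha=u)>0$. By the Hoeffding inequality,
$\widehat{\sf P}_k(Y=1|X_\alpha=u)-\widehat{\sf P}_k(Y=1)$ deviates from
its limit by more than $\eta\in(0,1)$ with probability at most
$Ce^{-cN\eta^2}$. Take $\eta=\varepsilon_N$ if $u$ is a tie, and a
small constant otherwise. We see that, outside an event of negligible
probability, all $\widehat f_k$ coincide with $f$ on the support of
$X$. Hence $F_N$ differs by a uniformly negligible amount from the
distribution function of
$$
Z_N:=\frac{2\sqrt N}{K}\sum_{k=1}^K W_k .
$$
Here $W_1,\ldots,W_K$ are independent, $W_k$ has the law of $W(m_k)$, and
$$
W(m):=\frac{A}{\nu}+\frac{B}{m-\nu}-a-b,
$$
where $\nu\sim Bin(m,p)$ and, given $\nu$, the variables
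$A\sim Bin(\nu,a)$ and $B\sim Bin(m-\nu,b)$ are independent.

Write $e(x)=e^{2\pi{\rm i}x}$, let $\|x\|$ be the distance from $x$ to
$\mathbb{Z}$, and set $\varphi_m(t):={\sf E}\,e(tW(m))$ and
$\pi_m(n):={\sf P}(\nu=n)$. Then
${\sf E}\,e(uZ_N)=\prod_k\varphi_{m_k}(2\sqrt N u/K)$ and
\begin{equation}\label{phi}
\varphi_m(t)=\sum_{n=0}^m\pi_m(n)\,g_a(t,n)\,g_b(t,m-n),
\end{equation}
where $g_a(t,n)=e(-at)(1-a+a\,e(t/n))^n$ and $g_a(t,0)=e(-at)$. Since
$|1-a+a\,e(x)|^2=1-4a(1-a)\sin^2\pi x$, we have
\begin{equation}\label{mod}
|g_a(t,n)|\leq\exp\{-8a(1-a)\,n\|t/n\|^2\}.
\end{equation}
The function $\Lambda_a(w):=\log(1-a+a\,e(w))-2\pi{\rm i}aw$ is analytic
for $|w|\leq1/20$. Uniformly in $a\in[0,1]$,
\begin{equation}\label{Lam}
\Lambda_a(w)=-2\pi^2a(1-a)w^2+O(|w|^3),\qquad \partial_a\Lambda_a(w)=O(|w|^2).
\end{equation}
If $j$ is an integer and $|t/n-j|\leq 1/20$, then
\begin{equation}\label{g}
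g_a(t,n)=e(-ajn)\exp\{n\Lambda_a(t/n-j)\}.
\end{equation}

The arithmetic properties of the law enter through
$$
\omega:=a(1-p)-bp,\qquad \rho(q):=\max\{\|qp\|,\|q\omega\|\},\quad q\in\mathbb{N}.
$$
The reason is the identity
\begin{equation}\label{id}
aj-bl=q\omega+(a+b)(qp-l),\qquad q=j+l .
\end{equation}
We call the law {\it Diophantine} if $0<a,b<1$ and
\begin{equation}\label{D}
\inf_{q\in\mathbb{N}}q^{1/2+\tau}\rho(q)>0\quad\mbox{for every }\tau>0 .
\end{equation}

The words ``almost every law'' refer to the Lebesgue measure on the
simplex of distributions on $\mathbb{X}\times\{-1,1\}$. Almost every
law has full support and no ties. Then $f$ takes both values,
$0<a,b<1$, and \eqref{R} even allows $\varepsilon_N=0$. For each of the
finitely many nonconstant functions $f$, the distribution of
$(f(X),Y)$ is a linear image of full rank of the distribution of
$(X,Y)$, and $(p,a,b)$ are smooth coordinates for it. So a property
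of almost every triple $(p,a,b)\in(0,1)^3$ holds for almost every
law. In particular, by the Borel--Cantelli lemma, almost every law is
Diophantine.

In the rest of this section $(p,a,b)\in\Theta:=[\delta,1-\delta]^3$
for a fixed $\delta>0$, the number $M$ is large, and
$m,m_1,\ldots,m_K$ are arbitrary integers in $[M,3M]$, with
$N=\sum_k m_k$. All frequencies $t$ are at most $M^{K+2}$. We put
$$
H:=\sqrt M\log M
$$
and write $x\lesssim y$ if $x\leq C_\tau M^\tau y$ for every $\tau>0$.
The constants in Lemmas 2 and 4 are uniform over $\Theta$. Elsewhere
they may depend on the law and on $(\varepsilon_N)$.

\begin{lemma}
Let $\sigma_N^2=\sigma^2K^{-2}\sum_kN/m_k$. There are real polynomials
$P_1,\ldots,P_K$ of bounded degrees, with coefficients depending
continuously on $p,a,b$ and the proportions $m_k/N$ only, such that
$$
G_N^*(z):=\Phi(z/\sigma_N)+e^{-z^2/(2\sigma_N^2)}\sum_{s=1}^KN^{-s/2}P_s(z)
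$$
and $\Delta_N:=\sup_z|F_N(z)-G_N^*(z)|$ satisfy, for $T\geq M$,
\begin{equation}\label{ess}
\Delta_N\leq C\Bigl(\frac{\log^CM}{M^{(K+1)/2}}+\frac{\sqrt M}{T}
+\int_{\delta M/4}^{T}\prod_{k=1}^K|\varphi_{m_k}(t)|\,\frac{dt}{t}\Bigr).
\end{equation}
\end{lemma}

Here $\Phi$ is the standard normal distribution function. We call
$G_N^*$ the {\it Edgeworth expansion}. If $m_k=N/K$ for all $k$, then
$\sigma_N=\sigma$ and the $P_s$ do not depend on $N$.

\vskip0.2cm
{\bf Proof.} Put $h=m^{-1/2}$, $\zeta=h(\nu-mp)$ and $t=v\sqrt m$,
where $|v|\leq\log M$. On the event $|\zeta|\leq\log M$, formula
\eqref{g} with $j=0$ gives
$$
{\sf E}\bigl(e(tW(m))\,|\,\nu\bigr)=\exp\{-v^2\,\Xi({\rm i}hv,h\zeta)\}.
$$
The function $\Xi$ is analytic near the origin, has real Taylor
coefficients, and $\Xi(0,0)=\pi^2\sigma^2/2$. By the Taylor formula in
$h$, the right-hand side equals
$$
e^{-\pi^2\sigma^2v^2/2}\Bigl(1+v^2\sum_{s=1}^Kh^sQ_s({\rm i}v,\zeta)\Bigr)+O(|v|h^{K+1}\log^CM)
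$$
with real polynomials $Q_s$. The event $|\zeta|>\log M$ has negligible
probability. On it, both the conditional expectation and the main term
above differ from $1$ by at most $|v|M^C$. The moments of $\zeta$ are
polynomials in $h$. Therefore
$$
\varphi_m(v\sqrt m)=e^{-\pi^2\sigma^2v^2/2}\Bigl(1+v^2\sum_{s=1}^Kh^s\widetilde Q_s({\rm i}v)\Bigr)+O(|v|h^{K+1}\log^CM)
$$
with real polynomials $\widetilde Q_s$. Multiply these expansions for
$m=m_k$ and $v=2u\sqrt{N/m_k}/K$, and keep the powers of $N^{-1/2}$ up
to the $K$-th. The result is the Fourier--Stieltjes transform of a
function $G_N^*$ of the stated form. For $t=2\sqrt Nu/K$ with
$|t|\leq H$, it differs from ${\sf E}\,e(uZ_N)$ by
$O(|u|M^{-(K+1)/2}\log^CM)$. The integral of its modulus over $|t|>H$
is negligible.

By the Hoeffding inequality, the terms of \eqref{phi} with $|n-mp|>H$
are negligible. For the other terms $n\geq\delta M/2$. If
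$H\leq t\leq\delta M/4$, then $\|t/n\|=t/n$ for them, and
$\varphi_m(t)$ is negligible by \eqref{mod}. Now \eqref{ess} follows
from the Esseen smoothing inequality \cite[Ch.~V]{Pet}. $\square$

\vskip0.2cm
For $t\geq\delta M/4$ introduce the set
$$
\mathcal{D}_t:=\{n\in\mathbb{Z}\cap[\delta M/2,3M]:\ n\|t/n\|\leq H\}.
$$
Call $n$ {\it active} if $|n-mp|\leq H$, $n\in\mathcal{D}_t$ and
$m-n\in\mathcal{D}_t$. Let $R=R(t,m,p)$ be the number of active $n$.
It does not depend on $a$ and $b$. By the Hoeffding inequality and
\eqref{mod}, the terms of \eqref{phi} with inactive $n$ are uniformly
negligible.

\begin{lemma}
For $t\geq\delta M/4$ one has $\sharp\mathcal{D}_t\lesssim\sqrt M$ and, up to
negligible summands,
$$
|\varphi_m(t)|\leq \frac{CR}{\sqrt M},\qquad
\int_\delta^{1-\delta}|\varphi_m(t)|^2\,da\lesssim \frac RM .
$$
\end{lemma}

{\bf Proof.} For $n\in\mathcal{D}_t$ let $j_n$ be the integer nearest to
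$t/n$. Then $j_nn$ is a positive integer in $[t-H,t+H]$ divisible by
$n$. Such an integer has $\lesssim1$ divisors, so the map
$n\mapsto j_nn$ takes each value $\lesssim1$ times. This proves the
first bound. The second follows from $\pi_m(n)\leq C/\sqrt M$.

For active $n$ and $n'$, formulas \eqref{g} and \eqref{Lam} give
$$
g_a(t,n)\overline{g_a(t,n')}=e(-a(j_nn-j_{n'}n'))\,U(a),\qquad |U|\leq1,\quad |U'|\leq C\log^2M .
$$
Integration by parts shows that the integral of this product over $a$
is $\lesssim(1+|j_nn-j_{n'}n'|)^{-1}$ in modulus. For fixed $n$, the sum
of these bounds over $n'$ is $\lesssim1$, again by the divisor bound.
It remains to expand the square of the active part of \eqref{phi} and
to use $\pi_m(n)\pi_m(n')\leq C/M$ and $|g_b|\leq 1$. $\square$

\begin{lemma}
For a Diophantine law and any $\tau\in(0,1/3)$, the function
$\varphi_m(t)$ is uniformly negligible for $\delta M/4\leq t\leq M^{4/3-\tau}$.
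\end{lemma}

{\bf Proof.} We may assume that $R>0$. On the interval $|n-mp|\leq H$
the functions $t/n$ and $t/(m-n)$ vary by $O(tH/M^2)=o(1)$. So their
nearest integers $j$ and $l$ are the same for all active $n$. They are
positive, and $q:=j+l\asymp t/M$. For an active $n$ we have
$|qn-lm|=|jn-l(m-n)|\leq2H$, whence $|qp-l|\leq CqH/M$. On the other
hand, \eqref{D} and $q\leq CM^{1/3-\tau}$ give
$$
\rho(q)\geq cq\cdot q^{-3/2-\tau}\geq c'qM^{\tau-1/2}.
$$
Thus $|qp-l|=o(\rho(q))$ and $\rho(q)=\|q\omega\|$. By \eqref{id}, the
number $\eta:=aj-bl$ satisfies $\|\eta\|\geq c''qM^{\tau-1/2}$.

Write the $n$-th term of \eqref{phi} as $e(-\eta n)U(n)$, with $U(n)=0$
outside $[0,m]$. Summation by parts, repeated $s$ times, yields
\begin{equation}\label{parts}
|\varphi_m(t)|\leq\|\eta\|^{-s}\sum_n|\nabla^sU(n)|,
\end{equation}
where $\nabla U(n)=U(n)-U(n-1)$. A difference which involves no active
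point is negligible. Let $n_*$ be active, and consider the complex disc
$|z-n_*|\leq\varrho:=M/(qH)$. Note that $\varrho\to\infty$. In the disc,
$|z-mp|$, $|t-jz|$ and $|t-l(m-z)|$ are at most $2H$. By \eqref{g}, at
its integer points $U(z)=e(-blm)e^{\lambda(z)}$, where
$$
\lambda(z)=\log\pi_m(z)+z\Lambda_a\Bigl(\frac tz-j\Bigr)+(m-z)\Lambda_b\Bigl(\frac t{m-z}-l\Bigr)
$$
and $\pi_m$ is continued analytically by means of the gamma function.
Since $\Gamma'(z)/\Gamma(z)=\log z+O(1/|z|)$, the first summand has
derivative $O(H/M)$. With $w=t/z-j=O(H/M)$, the second has derivative
$\Lambda_a(w)-\Lambda_a'(w)t/z=O(qH/M)$, and the third is treated in
the same way. So $|\lambda'|\leq C/\varrho$ and
$|e^{\lambda}|\leq C|U(n_*)|\leq C$ in the disc. By the Cauchy
estimates, each $s$-th difference involving $n_*$ is $O(\varrho^{-s})$.
As $\varrho\|\eta\|\geq c''M^\tau/\log M$ and $s$ is arbitrary,
\eqref{parts} proves the lemma. $\square$

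\vskip0.2cm
The last lemma controls the frequencies above $M^{4/3-\tau}$. For
$T\geq M$ put
$$
\langle R^s\rangle:=\frac1{MT}\sum_{M\leq m\leq3M}\int_\delta^{1-\delta}\!\!\int_T^{2T}R(t,m,p)^s\,dt\,dp,
$$
$$
r^*(T):=\begin{cases}M^{3/2}/T, & T\leq M^{3/2},\\ \min\{T/M^{3/2},\sqrt M\}, & T> M^{3/2}.\end{cases}
$$

\begin{lemma}
For $M\leq T\leq t\leq 2T$ one has $R\lesssim r^*(T)$. Moreover,
$$
\langle R\rangle\lesssim M^{-1/2},\qquad \langle R^4\rangle\lesssim1+M^4/T^3 .
$$
\end{lemma}

{\bf Proof.} Let $r_t(n):=\sharp\{n'\in\mathcal{D}_t:|n'-n|\leq2H\}$. As
$n'$ runs over this set, $j_{n'}$ takes $O(1+HT/M^2)$ values. Each value
$j$ is taken $O(1+HM/T)$ times, because $|t-jn'|\leq H$ and
$j\asymp T/M$. Also $r_t(n)\leq4H+1$. Hence $r_t(n)\lesssim r^*(T)$.
If $n$ is active, then $R\leq\min\{r_t(n),r_t(m-n)\}$, which proves the
first claim.

The pair $(n,n')$ with $n'=m-n$ determines $m$, and the condition
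$|n-mp|\leq H$ confines $p$ to an interval of length at most $2H/M$.
Consequently
\begin{equation}\label{pairs}
\langle R^s\rangle\leq\frac{2H}{M^2T}\int_T^{2T}\sum_{n,n'\in\mathcal{D}_t}\min\{r_t(n),r_t(n')\}^{s-1}\,dt .
\end{equation}
With $\sharp\mathcal{D}_t\lesssim\sqrt M$ this gives
$\langle R\rangle\lesssim M^{-1/2}$. For $T\leq M^{3/2}$ we get
$\langle R^4\rangle\lesssim r^*(T)^3\langle R\rangle\lesssim M^4/T^3$.
For $T>M^{3/2}$ it suffices to show that
\begin{equation}\label{triple}
\int_T^{2T}\sum_{n\in\mathcal{D}_t}r_t(n)^2\,dt\lesssim\sqrt M\,T_1,\qquad T_1:=\max\{T,M^2\}.
\end{equation}
Indeed, the cube of the minimum in \eqref{pairs} is
$\lesssim r_t(n)^2r^*(T)$, and \eqref{triple} then gives
$\langle R^4\rangle\lesssim M^{-1/2}r^*(T)\,T_1/T=1$.

To prove \eqref{triple}, put $D=[\delta M/(4H)]$, so that
$D\leq\sqrt M\lesssim D$. If $n\in\mathcal{D}_t$, then
$\|t/n\|\leq1/(2D)$. The Fej\'er kernel gives the majorant
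$$
\mathbb{I}\{n\in\mathcal{D}_t\}\leq\frac{\pi^2}{4D}\sum_{|c|<D}\Bigl(1-\frac{|c|}D\Bigr)e(ct/n).
$$
Choose an integrable function $w\geq0$ such that $w\geq1$ on $[0,2]$ and
$\int w(t)e(\xi t)\,dt=0$ for $|\xi|>1$. Apply the majorant to each of
the three points in \eqref{triple} and integrate over $\mathbb{R}$ with
the weight $w(t/T_1)$. The left-hand side of \eqref{triple} is then at
most $CT_1D^{-3}J$, where $J$ is the number of integer solutions of
\begin{equation}\label{three}
\Bigl|\frac{c_1}n+\frac{c_2}{n+x}+\frac{c_3}{n+y}\Bigr|\leq\frac1{M^2}
\end{equation}
with $|c_1|,|c_2|,|c_3|<D$, $|x|,|y|\leq2H$ and
$n,n+x,n+y\in[\delta M/2,3M]$. We have to show that $J\lesssim M^2$.

Put $c_0=c_1+c_2+c_3$ and $E=c_1(x+y)+c_2y+c_3x$. The sum in
\eqref{three}, multiplied by $n$, equals $c_0-c_2x/(n+x)-c_3y/(n+y)$.
Both fractions are at most $1$ in modulus, so $|c_0|\leq2$.
Multiplying \eqref{three} by $(n+x)(n+y)$ we obtain
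\begin{equation}\label{poly}
|c_0n+E+c_1xy/n|\leq9 .
\end{equation}
If $c_0\neq0$, the function of $n$ in \eqref{poly} has derivative
$c_0+o(1)$. So each choice of $(c_0,c_2,c_3,x,y)$ leaves $O(1)$ values
of $n$, and this case contributes $O(D^2H^2)=O(M^2)$.

If $c_0=0$, then $E=-c_2x-c_3y$. By \eqref{poly}, $|E|\leq CH$, and each
choice of $(c_2,c_3,x,y)$ leaves $O(M/(1+|E|))$ values of $n$. A given
$E$ arises from $\lesssim M$ such choices. Indeed, if $c_3y\neq0$, we
choose $(c_2,x)$ and apply the divisor bound to $c_3y=-E-c_2x$. If
$c_3y=0$, there are $O(H)$ pairs $(c_3,y)$ and $O(H)$ solutions of
$c_2x=-E$. So this case contributes
$\lesssim M^2\sum_{|E|\leq CH}(1+|E|)^{-1}\lesssim M^2$. $\square$

\section{Main results and proofs}

Call a sequence of functions $G_N\in C^\infty(\mathbb{R})$
{\it uniformly smooth} if
$$
\sup_N\sup_z|G_N^{(s)}(z)|<\infty\quad\mbox{for each }s=0,1,2,\ldots
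$$
Examples are $G_N^*$ and expansions of the same form with any fixed
number of terms. The functions $G_N$ may depend on the law of $(X,Y)$.
Recall that $\gamma_K=(2K+5)/6$.

\begin{theorem}
Let $K\geq2$ and $\sigma>0$, and let \eqref{R} hold. Then for every
uniformly smooth sequence $(G_N)$
\begin{equation}\label{low1}
\limsup_{N\to\infty}\,N^{\gamma_K}\sup_z|F_N(z)-G_N(z)|>0 .
\end{equation}
If the law is Diophantine, then for each $\tau>0$ and all large $N$
\begin{equation}\label{low2}
\sup_z|F_N(z)-G_N(z)|\geq N^{-\gamma_K-\tau}.
\end{equation}
\end{theorem}

{\bf Proof.} We first show that there are $\kappa\in(0,1]$ and $c>0$
such that, for all large $N$ and all $q\in\mathbb{N}$, the conditions
\begin{equation}\label{res}
q\leq N^{2/5},\qquad\rho(q)\leq\kappa q/\sqrt N
\end{equation}
imply
\begin{equation}\label{amp}
\sup_z|F_N(z)-G_N(z)|\geq c\,q^{-K-1}N^{-1/2}.
\end{equation}
Until $\kappa$ is chosen, the constants below do not depend on it. All
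estimates are uniform in $q$.

Let $l$ be the integer nearest to $qp$, and $j=q-l$. Then
$|l/q-p|\leq N^{-1/2}$, so $j\asymp l\asymp q$. By \eqref{id}, $aj-bl$ is
congruent modulo $1$ to a number $\eta$ with
$|\eta|\leq3\kappa q/\sqrt N$. Put $t_0=jlN/(qK)$ and let
$|t-t_0|\leq\sqrt N$. Take $m\in\{m_1,\ldots,m_K\}$, so that
$|m-N/K|\leq K$, and set $n_0=ml/q$. Then
$$
|n_0-mp|\leq\sqrt N,\qquad jn_0=l(m-n_0)=t_0+O(q).
$$
Writing $y=t-jn_0$ and $x=n-n_0$, we have $|y|\leq2\sqrt N$ and
$$
t-jn=y-jx,\qquad t-l(m-n)=y+lx .
$$

The terms of \eqref{phi} with $|n-mp|>\sqrt N\log N$ are negligible. For
the others, $t/n-j$ and $t/(m-n)-l$ are $O(qN^{-1/2}\log N)=o(1)$. As
$\sigma>0$, one of the numbers
$$
\beta_1=2\pi^2a(1-a)/p,\qquad\beta_2=2\pi^2b(1-b)/(1-p)
$$
is positive. So by \eqref{mod} the terms with $|x|>q^{-1}\sqrt N\log N$
are negligible too. By \eqref{g} and \eqref{Lam}, each remaining term
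equals $\theta_m w_n\,e(-\eta x)(1+o(1))$, where
$\theta_m=e(-blm-\eta n_0)$ depends neither on $t$ nor on $n$, and
$$
w_n=\pi_m(n)\exp\{-\beta_1(y-jx)^2/m-\beta_2(y+lx)^2/m\}.
$$
We have $w_n\leq CN^{-1/2}\exp\{-q^2x^2/(CN)\}$. By the local limit
theorem for the binomial law, $w_n\geq C^{-1}N^{-1/2}$ for
$|x|\leq\sqrt N/q$. Since $\sqrt N/q\to\infty$, summation over the
remaining terms gives
$$
\sum w_n\asymp\frac1q,\qquad
\sum w_n|e(-\eta x)-1|\leq2\pi|\eta|\sum w_n|x|\leq\frac{C\kappa}q .
$$
Fix $\kappa$ so small that, for large $N$, the number
$\varphi_m(t)/\theta_m$ has modulus at least $1/(Cq)$ and argument in
$[-1/K,1/K]$. Multiply over the folds. With
$\theta=\prod_k\theta_{m_k}$ and $u_0=Kt_0/(2\sqrt N)\asymp q\sqrt N$, we get
\begin{equation}\label{peak}
{\rm Re}\,\bigl(\theta^{-1}\,{\sf E}\,e(uZ_N)\bigr)\geq c_1q^{-K},\qquad|u-u_0|\leq1 .
\end{equation}

Let $\chi$ be a $C^\infty$ probability density supported in $[-1,1]$, and
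$$
\Psi(z):=\int\chi(u-u_0)\,e(uz)\,du .
$$
This is the product of $e(u_0z)$ and a fixed Schwartz function. So
$\int|\Psi'|\,dz\leq Cu_0$, and repeated integration by parts shows that
$\int\Psi G_N'\,dz$ is negligible. By \eqref{peak},
$|{\sf E}\Psi(Z_N)|\geq c_1q^{-K}$. Therefore, for large $N$,
$$
\frac{c_1}{2}\,q^{-K}\leq\Bigl|\int\Psi\,d(F_N-G_N)\Bigr|\leq Cu_0\sup_z|F_N(z)-G_N(z)|,
$$
and \eqref{amp} is established.

By the Dirichlet theorem on simultaneous approximation
\cite[Ch.~I]{Cas}, for each $Q>1$ there is $q\leq Q$ with
$\rho(q)\leq Q^{-1/2}$. Hence $\rho(q)\leq q^{-1/2}$ for infinitely many
$q$ (if $p$ and $\omega$ are rational, take the multiples of their
common denominator). For such large $q$, conditions \eqref{res} hold
with $N=[\kappa^2q^3]$. As $(K+1)/3+1/2=\gamma_K$, inequality
\eqref{amp} gives \eqref{low1}.

Finally, let the law be Diophantine. For any large $N$ apply the
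Dirichlet theorem with $Q=N^{1/3+\tau'}$, where $0<\tau'<1/15$. By
\eqref{D}, the resulting $q$ is $Q^{1-o(1)}$. So
$\rho(q)/q\leq Q^{-3/2+o(1)}=o(N^{-1/2})$, and \eqref{res} holds. Now
\eqref{amp} gives \eqref{low2} if $(K+1)\tau'<\tau$. The proof is
complete. $\square$

\vskip0.2cm
{\bf Remark 1.} If $p$ and $\omega$ are rational, then \eqref{res} holds
with a fixed $q$. In this case every uniformly smooth approximation has
error at least $cN^{-1/2}$. So an upper bound matching Theorem 2 has to
exclude some laws.

\begin{theorem}
Let $K\in\{2,3,4,5\}$ and $0\leq\varepsilon_N\to0$. For almost every law
of $(X,Y)$ there is a set $\mathcal{N}\subset\mathbb{N}$ of natural
density one such that
$$
\sup_z|F_N(z)-G_N^*(z)|=N^{-(2K+5)/6+o(1)},\qquad N\to\infty,\ \ N\in\mathcal{N}.
$$
\end{theorem}

{\bf Proof.} Almost every law is Diophantine and has no ties, so the
lower bound is \eqref{low2}. For the upper bound fix $\delta>0$ and
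$\tau\in(0,1/3)$. Let $M$ run over the powers of $2$. If
$KM\leq N<2KM$ and $M$ is large, all $m_k$ lie in $[M,3M]$. For these
$N$ and $(p,a,b)\in\Theta$ put
$$
I_N(p,a,b):=\int_{M^{4/3-\tau}}^{M^3}\prod_{k=1}^K|\varphi_{m_k}(t)|\,\frac{dt}t .
$$

By Lemma 2, up to a negligible summand,
$$
\int_\delta^{1-\delta}|\varphi_m(t)|^K\,da\lesssim M^{-K/2}R^{K-1}.
$$
For $T\geq M^{4/3-\tau}$, Lemma 4 gives
$\langle R^4\rangle\lesssim M^{3\tau}$. Since $2\leq K\leq5$, the H\"older
inequality yields
$$
M^{-K/2}\langle R^{K-1}\rangle\leq
M^{-K/2}\langle R\rangle^{(5-K)/3}\langle R^4\rangle^{(K-2)/3}
\lesssim M^{-K/2-(5-K)/6+3\tau}=M^{-\gamma_K+3\tau}.
$$
Next, $\prod_k|\varphi_{m_k}|\leq\sum_k|\varphi_{m_k}|^K$, and for each $k$
the map $N\mapsto m_k$ takes any value at most $K$ times. Covering the
range of integration by $O(\log M)$ intervals $[T,2T]$, we obtain
$$
\frac1{KM}\sum_{KM\leq N<2KM}\int_\Theta I_N\,dp\,da\,db\leq CM^{-\gamma_K+4\tau}.
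$$
Let $\mu_M(p,a,b)$ be the proportion of $N\in[KM,2KM)$ with
$I_N>M^{-\gamma_K+5\tau}$. By the Markov inequality,
$\int_\Theta\mu_M\leq CM^{-\tau}$. These bounds are summable over the
powers of $2$, so $\mu_M\to0$ almost everywhere on $\Theta$.

Take a Diophantine law without ties for which $(p,a,b)\in\Theta$ and
$\mu_M(p,a,b)\to0$. Apply Lemma 1 with $T=M^3$, and Lemma 3. As
$\gamma_K\leq\min\{(K+1)/2,\,5/2\}$, we have
$\Delta_N\lesssim M^{-\gamma_K}+I_N$. Hence the set
$\{N:\Delta_N>N^{-\gamma_K+6\tau}\}$ has density zero.

Let $\delta$ and $\tau$ tend to zero along sequences. Then, for almost
every law, all the increasing sets
$\mathcal{E}_s=\{N:\Delta_N>N^{-\gamma_K+1/s}\}$, $s\in\mathbb{N}$, have
density zero. Choose $N_1<N_2<\ldots$ so that
$\sharp(\mathcal{E}_s\cap[1,N])\leq N/s$ for $N\geq N_s$. The complement
$\mathcal{N}$ of $\bigcup_s(\mathcal{E}_s\cap[N_s,N_{s+1}))$ has the
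required properties. The proof is complete. $\square$

\vskip0.2cm
{\bf Remark 2.} The $2\times2$ table of the values $(f(X^i),Y^i)$,
$i\leq N$, takes some value with probability at least $cN^{-3/2}$. So
the distribution function of any statistic computed from this table
is at distance at least $cN^{-3/2}/2$ from every continuous function.
This applies to the linear part of $\widehat{E}rr_K$. When $K$ divides
$N$, it also applies, up to a negligible error, to the versions of
$\widehat{E}rr_K$ in which $\psi$ is known or is estimated from the
whole sample. The exponents $11/6$, $13/6$ and $5/2$ are thus due to the
choice made in \cite{B13} to estimate $\psi$ separately in each fold.

\vskip0.2cm
We turn to a large number of folds. We use the following theorem of
Huxley and Sargos \cite{HS}, see also \cite[Ch.~5]{Bor}. Let $k\geq2$
and $0<\eta<1/4$. Let $\phi$ be a $C^k$ function on an interval of length
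$L\geq 1$, with $|\phi^{(k)}|\asymp\lambda>0$. Then the number of integers
$n$ in this interval with $\|\phi(n)\|<\eta$ is
\begin{equation}\label{HS}
O\bigl(L\lambda^{2/(k(k+1))}+L\eta^{2/(k(k-1))}+(\eta/\lambda)^{1/k}+1\bigr),
\end{equation}
where the constant depends only on $k$ and on the constants in $\asymp$.

\begin{theorem}
Let the law be Diophantine and let \eqref{R} hold. If $s\geq2$ is an
integer and $K>s^2(s+1)$, then $\Delta_N=O(N^{-s})$ as $N\to\infty$
through all integers.
\end{theorem}

{\bf Proof.} Take $M=[N/K]$ and $T=M^{s+1/2}$ in Lemma 1. By Lemma 3, the
frequencies $t\leq M^{5/4}$ contribute a negligible amount. For
$M^{5/4}\leq t\leq M^{11/6}$, Lemma 4 gives $R\lesssim M^{1/3}$.

For $M^{11/6}\leq t\leq T$ choose $k\in\{2,\ldots,s\}$ with
$M^{k-1/2}\leq t\leq M^{k+1/2}$. Apply \eqref{HS} to $\phi(x)=t/x$ on
$[mp-H,mp+H]$, with $\eta=3H/(\delta M)$ and
$\lambda=t/M^{k+1}\in[M^{-3/2},M^{-1/2}]$. The first two terms are
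$\lesssim M^{1/2-1/(k(k+1))}$. The third is $\lesssim M^{1/k}\leq M^{1/3}$
if $k\geq3$, and $\lesssim(M^{5/2}/t)^{1/2}\leq M^{1/3}$ if $k=2$.

Thus $R\lesssim M^{1/2-1/(s(s+1))}$ for all $t\in[M^{5/4},T]$. By Lemma 2,
the integral in \eqref{ess} is $\lesssim M^{-K/(s(s+1))}$, and so it is
$O(M^{-s})$. The other two terms of \eqref{ess} are $O(M^{-s})$ as well.
$\square$

\vskip0.2cm
The proof of Theorem 2 used the fact that all the folds resonate at
the same frequency $t_0$. Unequal sample sizes destroy such a
resonance, as Decrouez and Hall \cite{DH} observed for non-random
denominators. Here this idea gives a bound which needs no arithmetic
condition on the law.

\begin{theorem}
Let $K\geq2$ and $0<a,b<1$, let \eqref{R} hold, and fix $\tau>0$. Among
all integer vectors of fold sizes $(m_1,\ldots,m_K)\in[M,3M]^K$, with
$N=\sum_km_k$, the proportion of those for which
$\Delta_N\leq N^{-K/2+\tau}$ tends to one as $M\to\infty$.
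\end{theorem}

{\bf Proof.} A given $n\in\mathcal{D}_t$ is active for $O(H)$ values of
$m$. So $\sum_mR(t,m,p)\leq CH\,\sharp\mathcal{D}_t\lesssim M$. By Lemma 2,
the average of $|\varphi_m(t)|$ over $m\in[M,3M]$ is $\lesssim M^{-1/2}$ for
each $t\geq\delta M/4$. Take $T=M^{(K+1)/2}$ in \eqref{ess} and average
over $m_1,\ldots,m_K$. The average of the integrand factorizes, so the
average of $\Delta_N$ is $\lesssim M^{-K/2}$. It remains to apply the
Markov inequality. $\square$

\vskip0.2cm
For $K\geq6$ we have $K/2>\gamma_K$. So most unequal partitions admit a
more accurate expansion than the partition of \cite{B13} admits for any
law covered by Theorem 2. For the latter partition and $K\geq6$, the
proof of Theorem 3, applied to five of the folds, gives the upper bound
$N^{-5/2+o(1)}$ in the same sense as there. Whether $\gamma_K$ is the
exact exponent for $K\geq 6$ remains open.

\end{document}
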